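\documentclass[12pt]{amsart}
\usepackage{amssymb}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\scalar}[2]{\langle #1,#2\rangle}
\newcommand{\domain}{\mathcal D}
\newcommand{\range}{\mathcal R}
\newcommand{\Ad}{A^\dag}
\newcommand{\E}{\mathcal E}
\newcommand{\wto}{\rightharpoonup}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\osc}{osc}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\title[Limits of regularization]{Limits of regularization for the
metric generalized inverse in Banach spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A bounded linear operator between reflexive, strictly convex real
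Banach spaces has a metric generalized inverse. Math\'e and Hofmann
proved that Tikhonov's method regularizes it if both spaces also have
the Radon-Riesz property. We show that without this property every
stable method may fail, linear or not, even if the noise level is
known. Equivalent strictly convex norms with this effect exist if and
only if the null-space and the range are infinite-dimensional and the
range has codimension at least two. They can be chosen arbitrarily
close to the given norms. For such operators on a separable Hilbert
space we study the relative error that persists as the noise vanishes,
in the worst case over strictly convex renormings of both spaces which
distort the Hilbert norm by at most a factor~$d$. This error equals
$\frac12\sqrt{d^2-1}$ for $d\le\sqrt2$. It is smaller than the error
of the zero mapping if and only if $d<\sqrt{1+e^2}$.
\end{abstract}
\maketitle

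\section{Introduction}\label{sec:intro}

This study concerns the linear equation
\begin{equation}\label{eq:op}
  Ax=y,\qquad x\in X,\ y\in Y,
\end{equation}
which may have many solutions or none. One then looks for the smallest
of those elements~$x$ which fit the data best. There is at most one
such element in the following setting, which is kept throughout.

\begin{assumption}[geometry of the spaces]\label{ass}
The real Banach spaces $X$ and $Y$ are reflexive and strictly convex,
and $A\colon X\to Y$ is a non-zero bounded linear operator.
\end{assumption}

We write $N$ for the null-space of $A$, and $M$ for the closure of its
range $\range(A)$. Each closed subspace $U$ of $X$ or $Y$ has a
single-valued, homogeneous metric projection~$\pi_U$.

\begin{definition}[metric generalized inverse, see \cite{NV,WW}]
Let $\domain(\Ad):=\{y\in Y:\pi_My\in\range(A)\}$. For
$y\in\domain(\Ad)$ we denote by $\Ad y$ the solution of $Ax=\pi_My$
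which has minimal norm.
\end{definition}

In general $\Ad$ is discontinuous, and one tries to approximate it by
stable mappings. Math\'e and Hofmann~\cite{MH} gave this aim the
following form.

\begin{definition}[continuous regularization]\label{def:reg}
A sequence of continuous homogeneous mappings $R_k\colon Y\to X$ is a
\emph{continuous regularization} of $\Ad$ if
\[
  R_ky\to\Ad y\quad(y\in\domain(\Ad))\qquad\text{and}\qquad
  AR_ky\to\pi_My\quad(y\in Y).
\]
\end{definition}

This is \cite[Def.~2]{MH}, together with the continuity asked for in
the introduction of that paper. Such sequences obey a dichotomy: they
converge on $\domain(\Ad)$ and their norms tend to infinity elsewhere
\cite[Thm.~1]{MH}. By \cite[Prop.~2 and Thm.~4]{MH}, Tikhonov's method
provides one if both spaces have the \emph{Radon-Riesz property},
that is, if $z_k\wto z$ and $\norm{z_k}\to\norm z$ imply $z_k\to z$.
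This property is not needed to define $\Ad$. We ask whether a better
method could do without it.

Earlier work might suggest that it could. Vinokurov~\cite{V1,V2}
identified the regularizable mappings with those of the first Baire
class. Injective operators with a non-regularizable inverse exist on
a separable Banach space only if that space is not quasi-reflexive;
see \cite[\S\S2--3]{O} for the results of Vinokurov, Petunin, Plichko,
Menikhes and Saint-Raymond in this direction. Those examples are thus
excluded by Assumption~\ref{ass}. Within Assumption~\ref{ass},
Brown~\cite{B} found a discontinuous metric projection onto a subspace
of codimension two. But metric projections onto closed subspaces are
still pointwise limits of continuous mappings, see
Lemma~\ref{lem:proj} below.

Nevertheless the answer is negative. We call a norm \emph{admissible}
if it is strictly convex and equivalent to the given one.
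Theorem~\ref{thm:main} shows that there are admissible norms on $X$
and $Y$ for which $\Ad$ has no continuous regularization if and only if
\begin{equation}\label{eq:star}
  \dim N=\infty,\qquad \dim\range(A)=\infty,\qquad
  \dim Y/\range(A)\ge2 .
\end{equation}
The lower bound behind this also covers methods which use the noise
level. For operators with non-closed range, which are the focus
of~\cite{MH}, condition~\eqref{eq:star} just says that
$\dim N=\infty$, and only $X$ has to be renormed. An example is
$A(u,v)=(u_n/n)_n$, acting from $\ell^2\oplus\ell^2$ to~$\ell^2$. For
operators with closed range the failure is caused by non-attainable
data. This gives a precise instance of the claim in~\cite[\S1]{MH} that
approximating $\Ad$ is more difficult than solving~\eqref{eq:op} in a
stable way.

Section~\ref{sec:upper} introduces the error criterion and contains
the positive results. In particular, if $X$ has the Radon-Riesz
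property, then $Y$ need not have it for a continuous regularization to
exist. Section~\ref{sec:lower} gives the general lower bound and the
characterization~\eqref{eq:star}. In Section~\ref{sec:hilbert} we find
how far the norm of a separable Hilbert space may be distorted before
every non-trivial error guarantee is lost. The threshold is
$\sqrt{1+e^2}\approx2.896$. Appendix~\ref{app:fund} collects known
facts and proves a renorming lemma, and Appendix~\ref{app:proof}
carries out the main construction.

\section{Upper bounds: From Tikhonov to a switching scheme}
\label{sec:upper}

We use an error criterion that asks for very little stability, so that
the lower bounds apply widely. For an arbitrary mapping
$R\colon Y\to X$ and $y\in\domain(\Ad)$ let
\[
  \err(R,y):=\inf_{\delta>0}\ \sup_{\norm{y'-y}\le\delta}
  \norm{Ry'-\Ad y}.
\]

\begin{definition}[limiting error]
The \emph{limiting error} $\E(\Ad)$ is the infimum of all $c\ge0$ for
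which there are mappings $R_k\colon Y\to X$ with
\[
  \limsup_{k\to\infty}\err(R_k,y)\le c\,\|\Ad y\|,
  \qquad y\in\domain(\Ad).
\]
If this is only required for attainable data $y\in\range(A)$, then the
infimum is denoted by $\E_0(\Ad)$.
\end{definition}

The zero mapping shows that $\E_0(\Ad)\le\E(\Ad)\le1$. If $\Ad$ is a
pointwise limit of continuous mappings, then $\E(\Ad)=0$. The same
holds if there are any mappings $R^\delta$ with
\[
  \lim_{\delta\to0}\ \sup_{\norm{y'-y}\le\delta}
  \|R^\delta y'-\Ad y\|=0,\qquad y\in\domain(\Ad),
\]
as is seen from $R_k:=R^{1/k}$. Thus $\E(\Ad)>0$ rules out iterative
and variational methods alike, with a priori or a posteriori parameter
choice. To prove that $\E(\Ad)\le c$, it is enough to find $R_k$ such
that $\limsup\|R_ky_k-\Ad y\|\le c\|\Ad y\|$ whenever
$y\in\domain(\Ad)$ and $\norm{y_k-y}\le k^{-2}$.

We measure the failure of the Radon-Riesz property by the \emph{defect}
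\[
  \kappa(X):=\sup\Big\{\limsup_{k\to\infty}\norm{x_k-x}:\
  x_k\wto x,\ \norm{x_k}\to\norm x=1\Big\}.
\]
Let $T_ky$ be the unique minimizer of
$\norm{Ax-y}^2+\frac1k\norm x^2$. The mapping $T_k$ is homogeneous.
Comparison with an arbitrary fixed $x$ shows that
\begin{equation}\label{eq:res}
  \limsup_{k\to\infty}\norm{AT_ky_k-y}\le\dist(y,M)
  \qquad\text{whenever } y_k\to y .
\end{equation}
The next statement records what the standard argument, as in
\cite[App.~B]{MH}, yields under Assumption~\ref{ass} alone.

\begin{proposition}\label{prop:tik}
Let $\norm{y_k-y}\le k^{-2}$. If $y\in\domain(\Ad)$, then
$T_ky_k\wto\Ad y$ and $\norm{T_ky_k}\to\|\Ad y\|$. Otherwise
$\norm{T_ky_k}\to\infty$. In particular,
\begin{equation}\label{eq:kappa}
  \E(\Ad)\le\min\{\kappa(X),1\}.
\end{equation}
\end{proposition}

\begin{proof}
By~\eqref{eq:res}, the limit of any weakly convergent subsequence of
$x_k:=T_ky_k$ solves $Ax=\pi_My$. For $y\notin\domain(\Ad)$ there is
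therefore no bounded subsequence. For $y\in\domain(\Ad)$ put
$D:=\dist(y,M)$. Then $\norm{Ax_k-y_k}\ge\max\{D-k^{-2},0\}$ and
$\|A\Ad y-y_k\|\le D+k^{-2}$. Comparing $x_k$ with $\Ad y$ we get
\[
  \norm{x_k}^2\le\|\Ad y\|^2+4k^{-1}(D+k^{-2}).
\]
So $(x_k)$ is bounded, and all its weak subsequential limits equal
$\Ad y$. Weak lower semi-continuity gives the convergence of the norms.
\end{proof}

We now construct continuous regularizations. In case~(i) below we
switch between two schemes, and the dichotomy tells us which to use.

\begin{theorem}\label{thm:pos}
Under Assumption~\ref{ass}, a continuous regularization of $\Ad$
exists in each of the following cases.
\begin{enumerate}
\item[(i)] The projection $\pi_N$ is continuous. This holds if $X$ has
  the Radon-Riesz property, or if $\dim N<\infty$.
\item[(ii)] The range of $A$ is closed and $\pi_M$ is continuous.
\end{enumerate}
Moreover, $\E_0(\Ad)=0$ whenever the range of $A$ is closed.
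\end{theorem}

\begin{proof}
Choose an admissible Radon-Riesz norm $|\cdot|$ on $X$, see (F1) in
Appendix~\ref{app:fund}. Let $A^\sharp$, $T_k^\sharp$ and
$\pi_N^\sharp$ be the counterparts of $\Ad$, $T_k$ and $\pi_N$ for this
norm, with the norm of $Y$ unchanged. Then $A^\sharp$ has the domain
$\domain(\Ad)$, and
\[
  \Ad=(I-\pi_N)A^\sharp .
\]
The mappings $T_k^\sharp$ are continuous \cite[Prop.~2]{MH}, and they
converge to $A^\sharp$ on $\domain(\Ad)$ by
Proposition~\ref{prop:tik}. Let $\pi_N^k$ and $\pi_M^k$ be the
continuous approximations of $\pi_N$ and $\pi_M$ from
Lemma~\ref{lem:proj}.

(i) Put $P_k:=T_k^\sharp\pi_M^k$. Applying~\eqref{eq:res} to
$\pi_M^ky\to\pi_My$ we see that $AP_ky\to\pi_My$ for all $y\in Y$. For
$y\ne0$ let
\begin{gather*}
  s_k(y):=\frac{|T_k^\sharp y|\,\|AT_k^\sharp y-AP_ky\|}{\norm y^2},
  \qquad \theta_k(y):=\min\{1,\max\{0,2-s_k(y)\}\},\\
  S_ky:=\theta_k(y)\,T_k^\sharp y+(1-\theta_k(y))\,P_ky,
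\end{gather*}
and let $S_k0:=0$. Then $S_k$ is continuous and homogeneous. If
$0\ne y\in\domain(\Ad)$, then $s_k(y)\to0$. Hence
$S_ky=T_k^\sharp y$ for large $k$, and $S_ky\to A^\sharp y$. If
$y\notin\domain(\Ad)$, then $\theta_ks_k\le2$ and
Proposition~\ref{prop:tik} give
\[
  \norm{AS_ky-AP_ky}\le 2\norm y^2/|T_k^\sharp y|\longrightarrow0 .
\]
So $AS_ky\to\pi_My$ for all $y$, and $R_k:=(I-\pi_N)S_k$ is a
continuous regularization.

(ii) Let the range be closed. If $z_k\to Ax$ in $M$, then by the open
mapping theorem $z_k=Ax_k$ for some $x_k\to x$. Since
$A^\sharp z_k=x_k-\pi_N^\sharp x_k$, the mapping $A^\sharp$ is
continuous on $M$. If $\pi_M$ is continuous, then
$(I-\pi_N^k)A^\sharp\pi_M$ is a continuous regularization. In any case
the continuous mappings $(I-\pi_N^k)A^\sharp\pi_M^k$ converge to $\Ad$
on $\range(A)$, where $\pi_M^k$ is the identity. This proves the last
assertion.
\end{proof}

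\begin{remark}\label{rem:two}
In the notation of this proof we always have
\[
  \Ad y=\lim_{j\to\infty}\lim_{k\to\infty}(I-\pi_N^j)T_k^\sharp y,
  \qquad y\in\domain(\Ad).
\]
Thus two successive limits suffice under Assumption~\ref{ass}. The
examples below are of Baire class exactly two.
\end{remark}

\section{Lower bounds: Flat trees}\label{sec:lower}

Our lower bounds start from a norm which is not strictly convex. Its
unit sphere will contain a tree of minimum norm solutions of one and
the same equation.

Let $\Sigma$ be the countable set of all finite subsets of
$\mathbb N=\{1,2,\dots\}$. For $m\ge1$, the strings
$\sigma\in\Sigma^\ell$ with $0\le\ell\le m$ are called \emph{nodes},
and those in $\Sigma^m$ are called \emph{branches}. We write $o$ for
the empty string, and $\sigma|j$ for the first $j$ entries
of~$\sigma$. Fix an admissible Radon-Riesz norm $|\cdot|$ on $X$, and
put
\[
  q(x):=\min_{f\in N}|x-f| .
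\]

\begin{definition}[flat tree]
Let $p\ge q$ be an equivalent norm on $X$. A \emph{flat tree} of height
$m$ for $p$ is a family
\begin{equation}\label{eq:tree}
  x_\sigma=x_o+\sum_{j=1}^{\ell}f_{\sigma|j},
  \qquad\sigma\in\Sigma^\ell,\ 0\le\ell\le m,
\end{equation}
such that $p(x_\sigma)=q(x_\sigma)=1$ for all nodes, and such that the
elements $f_\sigma$, $\sigma\ne o$, belong to $N$ and form a weakly
null sequence when enumerated. Its \emph{radius} and \emph{diameter}
are
\[
  \rho:=\inf_{\sigma\in\Sigma^m}\ \inf_{x\in X}\ \max_{0\le j\le m}
  p(x_{\sigma|j}-x),\qquad
  \Delta:=\sup_{\sigma,\tau}\,p(x_\sigma-x_\tau).
\]
\end{definition}

Two norms are \emph{$\eps$-close} if each is at most $1+\eps$ times the
other.

\begin{proposition}\label{prop:tree}
Suppose that \eqref{eq:star} holds, and that $p$ has a flat tree with
radius $\rho$ and diameter $\Delta$. For every $\eps>0$ there are
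admissible norms on $X$ and $Y$, $\eps$-close to $p$ and to the given
norm of $Y$, respectively, for which
\[
  \E(\Ad)\ge\rho-\eps\qquad\text{and}\qquad\kappa(X)\le\Delta+\eps .
\]
If $\range(A)$ is not closed, then the norm of $Y$ can be kept, and
even $\E_0(\Ad)\ge\rho-\eps$.
\end{proposition}

The proof is given in Appendix~\ref{app:proof}. It perturbs the tree so
that its elements become minimum norm solutions for a Cantor set of
data. Baire's theorem, applied once on each level, then forces any
method to serve all nodes of some branch with a single output.

This leads to our main result.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass} the following are equivalent.
\begin{enumerate}
\item[(a)] Condition~\eqref{eq:star} holds.
\item[(b)] For some admissible norms on $X$ and $Y$ the mapping $\Ad$
  has no continuous regularization.
\item[(c)] For every $\eps>0$ there are admissible norms on $X$ and
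  $Y$, $\eps$-close to the given ones, for which $\E(\Ad)>0$.
\item[(d)] For all $0<c<c'\le1$ there are admissible norms on $X$ and
  $Y$ for which $c\le\E(\Ad)\le\kappa(X)\le c'$.
\end{enumerate}
If $\range(A)$ is not closed and $\dim N=\infty$, then (c) and (d) hold
with the given norm of $Y$, and with $\E_0$ in place of $\E$.
\end{theorem}

\begin{proof}
Each of (c) and (d) implies (b), because a continuous regularization
yields $\E(\Ad)=0$. Suppose that (a) fails. Then $N$ has finite
dimension, or $\range(A)$ has finite dimension or codimension at most
one. By (F2) and (F4), Theorem~\ref{thm:pos} applies for all admissible
norms, and so (b) fails.

Now assume (a). By (F1) we may take $|\cdot|$ as close to the given
norm as we wish. Choose $x_o$ with $|x_o|=q(x_o)=1$.

For (c) let $\eta>0$ and $m=1$. Take a weakly null family
$f_\sigma\in N$ with $|f_\sigma|=\eta$, and put
$p:=\max\{q,|\cdot|/(1+\eta)\}$. This norm is $\eta$-close to
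$|\cdot|$, and \eqref{eq:tree} is a flat tree with
$\rho\ge\eta/(2+2\eta)>0$. Proposition~\ref{prop:tree} gives~(c).

For (d) choose $a\in(c,c')$ and $m$ with $am/(m+1)>c$. By (F3) there is
a normalized weakly null family $f_\sigma\in N$, $\sigma\ne o$, with
uniformly bounded biorthogonal functionals $f_\sigma^*\in X'$.
Subtracting multiples of a fixed functional in $N^\perp$, we achieve
$f_\sigma^*(x_o)=0$. Define $x_\sigma$ by~\eqref{eq:tree}. For a branch
$\sigma$ let
\[
  \psi_{\sigma,0}:=-f_{\sigma|1}^*,\qquad
  \psi_{\sigma,j}:=f_{\sigma|j}^*-f_{\sigma|(j+1)}^*\quad(0<j<m),
  \qquad\psi_{\sigma,m}:=f_\sigma^* .
\]
Note that $f_{\sigma|j}^*(x_\tau)$ equals $1$ if $\tau$ begins with
$\sigma|j$, and $0$ otherwise. Hence on the tree $\psi_{\sigma,0}$
takes values in $\{-1,0\}$, and the other $\psi_{\sigma,j}$ take values
in $\{0,1\}$. Choose $b>0$ with $b|x_\tau|\le a/2$ for all nodes, and
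put
\[
  p(x):=\max\Big\{q(x),\ a\sup_{\sigma,j}|\psi_{\sigma,j}(x)|,\
  b|x|\Big\}.
\]
Then the tree is flat for $p$, and $\Delta\le a$. We have
$\sum_j\psi_{\sigma,j}=0$ and $\sum_j\psi_{\sigma,j}(x_{\sigma|j})=m$.
So for every branch and every $x\in X$,
\[
  am=\sum_{j=0}^m a\,\psi_{\sigma,j}(x_{\sigma|j}-x)
  \le(m+1)\max_j p(x_{\sigma|j}-x).
\]
Thus $\rho>c$, and (d) follows from Proposition~\ref{prop:tree}
and~\eqref{eq:kappa}.

A non-closed range has infinite dimension and codimension by (F4).
The last assertion therefore follows from the last part of
Proposition~\ref{prop:tree}.
\end{proof}

\begin{remark}
Assertion (d) says that, for each operator with~\eqref{eq:star}, the
bound~\eqref{eq:kappa} is the best one that can be given in terms of an
upper bound on the defect. In this worst case no method improves on
the better of Tikhonov's method and the zero mapping. The branches in
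the proof imitate a simplex normed by its difference body, which is
the extremal case of Bohnenblust's inequality between radius and
diameter~\cite{Bo}.
\end{remark}

\begin{remark}
Let $A$ have closed range and satisfy~\eqref{eq:star}. By
Theorems~\ref{thm:pos} and~\ref{thm:main} there are admissible norms
for which $\E_0(\Ad)=0$, while $\E(\Ad)$ is arbitrarily close to~$1$.
\end{remark}

\section{The case of renormed Hilbert spaces}\label{sec:hilbert}

In this section $X$ is a separable Hilbert space with scalar product
$\scalar\cdot\cdot$ and norm $|\cdot|$. For $d\ge1$ let $E(d)$ be the
supremum of $\E(\Ad)$, taken over all admissible norms on $Y$ and all
admissible norms $\norm\cdot$ on $X$ with
\begin{equation}\label{eq:dist}
  \norm x\le|x|\le d\norm x,\qquad x\in X.
\end{equation}
Both $\Ad$ and the error refer to $\norm\cdot$.

\begin{theorem}\label{thm:hilbert}
Let $X$ be a separable Hilbert space, and let $A$
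satisfy~\eqref{eq:star}. Then
\begin{align*}
  E(d)&=\tfrac12\sqrt{d^2-1} &&\text{for } 1\le d\le\sqrt2,\\
  E(d)&\le\tfrac12+\tfrac14\ln(d^2-1)
     &&\text{for } \sqrt2\le d\le\sqrt{1+e^2},\\
  E(d)&=1 &&\text{for } d\ge\sqrt{1+e^2}.
\end{align*}
In particular, $E(d)<1$ if and only if $d<\sqrt{1+e^2}$. If $\range(A)$
is not closed, then the same holds with the norm of $Y$ kept fixed, and
with $\E_0$ in place of~$\E$.
\end{theorem}

\begin{proof}
For the upper bounds let $y\in\domain(\Ad)$, $\norm{y_k-y}\le k^{-2}$,
$x:=\Ad y$ and $x_k:=T_ky_k$. By Proposition~\ref{prop:tik} we have
$x_k\wto x$ and $\norm{x_k}\to\norm x$. If $x=0$, then both methods
below tend to zero. They are homogeneous, so we may assume that
$\norm x=1$.

\smallskip
\emph{First upper bound.} We average the Tikhonov solutions for the two
norms, $R_k:=\frac12(T_k+T_k^\sharp)$. Here $T_k^\sharp y_k$ converges
to the orthogonal projection $x^\sharp$ of $x$ onto the orthogonal
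complement of $N$. Since $Ax^\sharp=Ax$, we have
$|x^\sharp|\ge\|x^\sharp\|\ge1$. Therefore
\begin{align*}
  4|R_ky_k-x|^2&=|x_k-x|^2+|x-x^\sharp|^2+o(1)\\
  &=|x_k|^2-|x^\sharp|^2+o(1)\le d^2-1+o(1).
\end{align*}
This gives $E(d)\le\frac12\sqrt{d^2-1}$ for every $d\ge1$.

\smallskip
\emph{Second upper bound.} Let $\lambda:=\sqrt{d^2-1}\in[1,e]$ and
$a:=\frac12(1-\ln\lambda)$. Since $\lambda(1-\ln\lambda)\le1$, we have
$0\le a\le1/(2\lambda)$. We must show that $E(d)\le1-a$. Define
\[
  \Omega(s):=\begin{cases}
   (a+\frac12)s,&0\le s\le1,\\
   a+\frac s2,&1\le s\le2,\\
   a+\sqrt{s-1},&2\le s\le d^2.
  \end{cases}
\]
This function is Lipschitz continuous, and
\[
  \int_0^{d^2}\Omega'(s)^2\,ds
  =(a+\tfrac12)^2+\tfrac14+\tfrac12\ln\lambda=1+a^2 .
\]
Fix an orthonormal basis of $X$. For $\xi$ with $|\xi|\le d$ and
coordinates $\xi_n$, let $s_n:=\xi_1^2+\dots+\xi_n^2$ and $s_0:=0$.
Define $S\xi$ by its coordinates
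\[
  (S\xi)_n:=\frac{\Omega(s_n)-\Omega(s_{n-1})}{\xi_n},
\]
read as $0$ if $\xi_n=0$. The Cauchy-Schwarz inequality gives
$(S\xi)_n^2\le\int_{s_{n-1}}^{s_n}\Omega'(s)^2ds$. Hence
\begin{equation}\label{eq:S}
  |S\xi|^2\le1+a^2\qquad\text{and}\qquad
  \scalar{S\xi}{\xi}=\Omega(|\xi|^2).
\end{equation}
As $\Omega$ is Lipschitz, $(S\xi)_n$ is a continuous function of
$\xi_1,\dots,\xi_n$. So $S$ is weakly sequentially continuous.

Let $R_ky:=\norm{T_ky}\,S(T_ky/\norm{T_ky})$, with $R_ky:=0$ if
$T_ky=0$. The elements $w_k:=S(x_k/\norm{x_k})$ converge weakly to
$Sx$, and $R_ky_k-w_k\to0$. Put $s:=|x|^2\in[1,d^2]$. Let $\mu:=1$ if
$s\le2$, and $\mu:=(s-1)^{-1/2}$ otherwise. In both cases
\eqref{eq:S} yields
\[
  \limsup_{k\to\infty}|\mu x-w_k|^2
  \le\mu^2s-2\mu\,\Omega(s)+1+a^2=(\mu-a)^2 .
\]
Since $a\le1/\lambda\le\mu\le1$, we conclude that
\[
  \limsup_{k\to\infty}\norm{x-w_k}
  \le(1-\mu)\norm x+\limsup_{k\to\infty}|\mu x-w_k|\le1-a .
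\]

\smallskip
For the lower bounds we construct flat trees for norms $p$ with
$p\le|\cdot|\le d'p$, where $d'<d$. Every norm sufficiently close to
$p$ satisfies~\eqref{eq:dist} after multiplication by a constant, which
changes neither $\Ad$ nor the limiting errors. So
Proposition~\ref{prop:tree} gives $E(d)\ge\rho$, and it also covers
the last assertion of the theorem. Fix a unit vector $u$ orthogonal to
$N$. Once the height is chosen, let $\varphi_\sigma\in N$ be an
orthonormal family indexed by the nodes.

\smallskip
\emph{First lower bound.} Let $1<d'<d\le\sqrt2$ and
$\lambda':=\sqrt{d'^2-1}\le1$. Take $m=1$, $x_o:=u$,
$f_\sigma:=\lambda'\varphi_\sigma$, and
\[
  p(x):=\max\Big\{q(x),\ \sup_\sigma|\scalar{\varphi_\sigma}x|,\
  |x|/d'\Big\}.
\]
The tree is flat, and $p(f_\sigma)=\lambda'$. Hence
$\rho\ge\lambda'/2$. Now let $d'\to d$.

\smallskip
\emph{Second lower bound.} Fix $\vartheta\in(1/\sqrt2,1)$, and put
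\[
  r_j:=\Big(\frac{2m+1}{2m-1}\Big)^j,\qquad0\le j\le m .
\]
We have $r_m\to e$ as $m\to\infty$, and $e^2<8$. Choose $m$ so large
that $r_m^2\le8$ and $d':=\vartheta\sqrt{1+r_m^2}<\sqrt{1+e^2}$. Define
the tree~\eqref{eq:tree} by
\[
  x_o:=u+\sqrt{2\vartheta^2-1}\,\varphi_o,\qquad
  f_\sigma:=\vartheta\sqrt{r_j^2-r_{j-1}^2}\,\varphi_\sigma
  \quad(\sigma\in\Sigma^j,\ j\ge1).
\]
Fix a branch $\sigma$, and write $z_j:=x_{\sigma|j}/\vartheta$. Then
$\scalar{z_i}{z_j}=1+\min\{r_i,r_j\}^2$. The element
\[
  w:=\frac{z_0}2+\sum_{j=1}^m\frac{z_j-z_{j-1}}{r_j+r_{j-1}}
\]
is a sum of orthogonal terms, and it satisfies
\[
  \scalar w{z_j}=r_j,\qquad
  |w|^2=\frac12+\sum_{j=1}^m\frac{r_j-r_{j-1}}{r_j+r_{j-1}}
  =\frac12+\frac m{2m}=1 .
\]
The coefficients $\frac12,\frac1{r_1+r_0},\dots,\frac1{r_m+r_{m-1}}$
are positive and strictly decreasing. So $w=\sum_j\nu_jz_j$ with all
$\nu_j>0$, and $\sum_j\nu_jr_j=|w|^2=1$. For $g_{\sigma,j}:=z_j-r_jw$
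we obtain
\begin{gather*}
  |g_{\sigma,j}|=1,\qquad\sum_{j=0}^m\nu_jg_{\sigma,j}=0,\\
  \scalar{g_{\sigma,j}}{z_i}=1-\min\{r_i,r_j\}\,|r_i-r_j|
  \in[1-r_m^2/4,\,1]\subset[-1,1].
\end{gather*}
For any node $\tau$ we have
$\scalar{g_{\sigma,j}}{x_\tau}=\vartheta\scalar{g_{\sigma,j}}{z_i}$,
where $i$ is the length of the longest common initial part of $\sigma$
and $\tau$. Also $q(x_\tau)=1$ and $|x_\tau|\le d'$. Hence the tree is
flat for
\[
  p(x):=\max\Big\{q(x),\ \sup_{\sigma,j}|\scalar{g_{\sigma,j}}x|,\
  |x|/d'\Big\}.
\]
For every branch $\sigma$ and every $x\in X$,
\[
  \sum_j\nu_j\,p(x_{\sigma|j}-x)\ge
  \sum_j\nu_j\scalar{g_{\sigma,j}}{x_{\sigma|j}-x}
  =\vartheta\sum_j\nu_j .
\]
Thus $\rho\ge\vartheta$. Letting $\vartheta\to1$ we get $E(d)=1$ for
$d\ge\sqrt{1+e^2}$.
\end{proof}

We do not determine the exact value of $E(d)$ for
$\sqrt2<d<\sqrt{1+e^2}$. The logarithmic upper bound is sharp at both
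ends of this interval.

\appendix

\section{Fundamentals}\label{app:fund}

\noindent\textbf{Known facts.} We use the following results.
\begin{enumerate}
\item[(F1)] Every reflexive space has an equivalent locally uniformly
  convex norm $|\cdot|$, see~\cite{T}. Such a norm is strictly convex
  and Radon-Riesz. Both properties pass to $\norm\cdot+\eta|\cdot|$,
  for any equivalent norm $\norm\cdot$ and any $\eta>0$.
\item[(F2)] In a reflexive strictly convex space, $\pi_U$ is continuous
  if the norm is Radon-Riesz~\cite{FG}. It is also continuous if
  $\dim U<\infty$, by compactness, and if $U$ has codimension at most
  one, in which case it is linear and bounded.
\item[(F3)] Every infinite-dimensional reflexive space contains a
  normalized weakly null sequence. Every such sequence has a basic
  subsequence, hence one with uniformly bounded biorthogonal
  functionals (Bessaga and Pe{\l}czy\'nski, see \cite[Chapt.~1]{AK}).
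\item[(F4)] If the range of a bounded operator between Banach spaces
  has finite dimension or finite codimension, then it is closed.
\end{enumerate}

\medskip
\noindent\textbf{Approximation of metric projections.}
Metric projections are norm-to-weak continuous in our setting, and such
mappings are known to be of the first Baire class~\cite{S}. We need the
following version, which has a short direct proof.

\begin{lemma}\label{lem:proj}
Let $U$ be a closed subspace of a reflexive strictly convex space.
There are continuous homogeneous mappings $\pi_U^k$ onto $U$ which are
the identity on $U$ and converge pointwise to $\pi_U$.
\end{lemma}

\begin{proof}
With $|\cdot|$ as in (F1), let $\pi_U^k$ be the metric projection for
the norm $\norm\cdot+\frac1k|\cdot|$. It is continuous by (F2). Put
$z_k:=x-\pi_U^kx$ and $z:=x-\pi_Ux$. Then $\norm z\le\norm{z_k}$ and
$\norm{z_k}+\frac1k|z_k|\le\norm z+\frac1k|z|$. So $|z_k|\le|z|$ and
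$\norm{z_k}\to\norm z$. Uniqueness of the nearest point gives
$z_k\wto z$, and the Radon-Riesz property of $|\cdot|$ gives
$z_k\to z$.
\end{proof}

\noindent\textbf{Prescribing minimum norm elements.}
The idea of designing a unit ball for a desired metric projection goes
back to Brown~\cite{B}, see also~\cite{Ve}. The next lemma does this
for an arbitrary closed subspace, with control of the distortion and
of the defect.

Let $Z$ be reflexive, with a strictly convex Radon-Riesz norm
$|\cdot|$. Let $U$ be a closed subspace, $Q\colon Z\to Z/U$ the
quotient mapping, and $q(z)$ the quotient norm of $Qz$. We consider
sets $\Gamma\subset Z$ with the following property.
\begin{itemize}
\item[(W)] If $\gamma_k\in\Gamma$ and $(Q\gamma_k)$ converges in norm,
  then $(\gamma_k)$ converges weakly to some $\gamma\in\Gamma$.
\end{itemize}
Given a norm $p$, let $\osc_p\Gamma$ be the supremum of
$\limsup_kp(\gamma_k-\gamma)$ over all these sequences.

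\begin{lemma}\label{lem:renorm}
Let $p\ge q$ be an equivalent norm on $Z$, and let $0<\eta<1$. Suppose
that $\Gamma=-\Gamma\neq\emptyset$ satisfies (W), and that $q=1$ and
$p\le1+\eta$ on $\Gamma$. Then there is a strictly convex norm
$\norm\cdot$ with
\begin{equation}\label{eq:close}
  \frac{1-\eta}{1+\eta}\,p\le\norm\cdot\le(1+\eta)\,p ,
\end{equation}
for which $\norm\gamma=1$ and $\pi_U\gamma=0$ for all
$\gamma\in\Gamma$, and $\kappa(Z)\le(1+\eta)\osc_p\Gamma$.
\end{lemma}

\begin{proof}
Let $C$ be the closed convex hull of
$\Gamma\cup\{z:p(z)\le1/(1+\eta)\}$, and let $h$ be the norm with unit
ball $C$. Then $q\le h$ and $p/(1+\eta)\le h\le(1+\eta)p$. Choose $b>0$
with $b|\cdot|\le h$, and put
\[
  h_n:=\Big(1-\frac\eta n\Big)h+\frac\eta n\,b|\cdot|,\qquad
  H_n:=\max\{q,h_n\},\qquad
  \norm\cdot:=\sum_{n=1}^\infty2^{-n}H_n .
\]
We have $\max\{q,(1-\eta)h\}\le\norm\cdot\le h$, which
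gives~\eqref{eq:close}. For $\gamma\in\Gamma$ and $f\in U$ it also
gives $\norm{\gamma-f}\ge q(\gamma)=1=\norm\gamma$. Hence
$\pi_U\gamma=0$.

\smallskip
\emph{Contact points.} Let $z\in C$ with $q(z)=1$. Choose a linear
functional $g$ with $|g(\cdot)|\le q$ and $g(z)=1$. We claim that
$z\in\Gamma$, and that
\begin{equation}\label{eq:contact}
  \gamma_k\in\Gamma,\ g(\gamma_k)\to1\quad\Longrightarrow\quad
  Q\gamma_k\to Qz\ \text{ and }\ \gamma_k\wto z .
\end{equation}
Given such $\gamma_k$, let $\gamma_k'$ and $z'$ be the
$|\cdot|$-smallest elements of $\gamma_k+U$ and $z+U$. They are unit
vectors for $|\cdot|$, and $g(\gamma_k')\to1=g(z')$. Reflexivity and
strict convexity give $\gamma_k'\wto z'$, and the Radon-Riesz property
gives $\gamma_k'\to z'$. Thus $Q\gamma_k\to Qz$. By (W) the sequence
has a weak limit $\gamma\in\Gamma$. Interlacing two sequences shows
that $\gamma$ does not depend on the sequence.

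For $0<s<\eta/(1+\eta)$ let $\Gamma_s:=\Gamma\cap\{g>1-s\}$. At all
other points of the set generating $C$ we have $g\le1-s$. Hence
$\Gamma_s\ne\emptyset$, and a convex combination $v$ of generating
points puts weight at most $(1-g(v))/s$ outside $\Gamma_s$. Since
$p\le2$ on $C$, it follows that
\begin{equation}\label{eq:slice}
  \dist_p(v,\conv\Gamma_s)\le4\,(1-g(v))/s,\qquad v\in C .
\end{equation}
In particular $z$ lies in the closed convex hull of every $\Gamma_s$.
By the previous paragraph,
$\sup_{v\in\Gamma_s}|\phi(v-\gamma)|\to0$ as $s\to0$ for each
$\phi\in Z'$. Therefore $z=\gamma$, and the claim is proved.

\smallskip
\emph{Strict convexity.} Let $\norm{z_1}=\norm{z_2}=\norm z=1$, where
$z=\frac12(z_1+z_2)$. Then $H_n(z_1+z_2)=H_n(z_1)+H_n(z_2)$ for all
$n$. If $h(z)>q(z)$, then $H_n(z)=h_n(z)$ for some $n$, and so
$h_n(z_1+z_2)\ge h_n(z_1)+h_n(z_2)$. This forces
$|z_1+z_2|=|z_1|+|z_2|$. Hence $z_1$ is a positive multiple of $z_2$,
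and thus equal to it.

If $h(z)=q(z)$, then both equal $1$. With $g$ as above we get
$g(z_i)=q(z_i)=\norm{z_i}=1$ for $i=1,2$. So $h_n(z_i)\le1$ for all
$n$, whence $z_i\in C$, and $z_i\in\Gamma$ by the claim. Applying
\eqref{eq:contact} to constant sequences gives $z_1=z_2=z$.

\smallskip
\emph{The defect.} Let $z_k\wto z$ and $\norm{z_k}\to\norm z=1$. Each
$H_n$ is weakly lower semi-continuous, and so is the weighted sum of
the others. Hence $H_n(z_k)\to H_n(z)$ for every $n$. If $h(z)>q(z)$,
then for some $n$ we have $\limsup_kh_n(z_k)\le H_n(z)=h_n(z)$. This
forces $|z_k|\to|z|$, and so $z_k\to z$.

Otherwise $h(z)=q(z)=H_n(z)=1$ for all $n$. From
$(1-\eta/n)h\le H_n$ and $\norm\cdot\le h$ we get $h(z_k)\to1$. Now
apply~\eqref{eq:slice} to $v=z_k/h(z_k)$, for which $g(v)\to1$. We
find that
\[
  \limsup_{k\to\infty}p(z_k-z)\le\sup_{v\in\Gamma_s}p(v-z)
\]
for every small $s>0$. By~\eqref{eq:contact}, the limit of the
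right-hand side as $s\to0$ is at most $\osc_p\Gamma$. Together
with~\eqref{eq:close} this finishes the proof.
\end{proof}

\section{Proof of Proposition~\ref{prop:tree}}\label{app:proof}

Fix $0<\eta<1$, and let $Q\colon X\to X/N$ be the quotient mapping.
Choose a linear functional $g_0$ with $|g_0(\cdot)|\le q$ and
$g_0(x_o)=1$.

\medskip
\noindent\textbf{Step 1: A sequence of perturbations.}
There are $v_n\in X$ and uniformly bounded $v_n^*\in N^\perp$ such that
\[
  |v_n|=1,\qquad g_0(v_n)=0,\qquad Qv_n\wto0,\qquad
  v_n^*(v_l)=\delta_{nl},
\]
and such that $\norm{Av_n}\to0$ if $\range(A)$ is not closed.

Indeed, $Q(\ker g_0)$ is a closed hyperplane in the
infinite-dimensional space $X/N$. By (F3) it contains a normalized
weakly null sequence. If the range is not closed, then the injective
operator induced by $A$ is not bounded below on this hyperplane. In
that case we take a normalized sequence whose images tend to zero. It
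is weakly null by reflexivity and injectivity. In either case we pass
to a subsequence as in (F3), and lift it to $X$ with preservation of
norms.

We split $(v_n)$ into $m$ disjoint subsequences $(v_{i,n})_n$,
$1\le i\le m$, label the functionals accordingly, and set
$v_{i,\infty}:=0$.

\medskip
\noindent\textbf{Step 2: The norm on $X$.}
Let $2^{\mathbb N}$ be the set of all subsets of $\mathbb N$ with the
product topology. The space $K:=(2^{\mathbb N})^m$ is homeomorphic to
the Cantor set. For $t=(t_1,\dots,t_m)\in K$ let $\sigma(t)$ be the
longest initial part of $t$ which consists of finite sets. This is a
node. Let $n_j(t_i)$ be the $j$-th smallest element of $t_i$, or
$\infty$ if there is none. Define
\[
  u(t):=\sum_{i=1}^m\sum_{j=1}^\infty2^{-j}v_{i,n_j(t_i)},\qquad
  x(t):=x_{\sigma(t)}+\beta u(t),
\]
where $\beta>0$ is so small that $p(\beta u(t))\le\eta$ for all $t$.

Each $n_j$ is continuous with values in the one-point compactification
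$\mathbb N\cup\{\infty\}$, and the series converges uniformly. So
$Qu(t)$ and $Ax(t)=Ax_o+\beta Au(t)$ are weakly continuous in $t$. If
the range is not closed, then $Ax(t)$ is even norm continuous. As
$g_0(x(t))=1$, we have
\[
  1\le q(x(t))\le p(x(t))\le1+\eta .
\]
We show that $\Gamma:=\{\pm x(t)/q(x(t)):t\in K\}$ satisfies (W), with
$\osc_p\Gamma\le\Delta$.

Let $\gamma_k=\pm x(t^k)/q(x(t^k))$, and suppose that $Q\gamma_k$
converges in norm. Then $g_0(\gamma_k)=\pm1/q(x(t^k))$ has a non-zero
limit. So the signs are eventually constant, and $Qu(t^k)$ converges in
norm. By compactness and weak continuity, its limit is $Qu(t)$ for some
$t\in K$. Suppose that $t_i^k\ne t_i$, let $j$ be the first index with
$n_j(t_i^k)\ne n_j(t_i)$, and let $n$ be the smaller of these two
values. Then $n$ belongs to exactly one of the two sets, and
\[
  |v_{i,n}^*(u(t^k)-u(t))|=2^{-j}.
\]
The left-hand side is at most a constant times $q(u(t^k)-u(t))$.
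Consequently, for all fixed $i$ and $j$,
\begin{equation}\label{eq:stab}
  n_j(t_i^k)=n_j(t_i)\qquad\text{for all large }k .
\end{equation}
In particular $u(t^k)\to u(t)$ in norm.

Let $\ell$ be the length of $\sigma(t)$. By~\eqref{eq:stab}, for large
$k$ we have $t_i^k=t_i$ for all $i\le\ell$. If $\ell<m$, then
$t_{\ell+1}$ is infinite, so that the cardinality of $t_{\ell+1}^k$
tends to infinity. Hence $x_{\sigma(t^k)}-x_{\sigma(t)}$ is eventually
a sum of at most $m$ elements $f_\tau$, and each fixed $\tau$ occurs
for only finitely many $k$. These differences therefore tend weakly to
zero. It follows that $\gamma_k\wto\gamma:=\pm x(t)/q(x(t))$, and that
$\limsup_kp(\gamma_k-\gamma)\le\Delta$.

We give $X$ the norm from Lemma~\ref{lem:renorm}, with $U=N$. Then
$\kappa(X)\le(1+\eta)\Delta$, and for all $t\in K$,
\begin{equation}\label{eq:xt}
  \pi_Nx(t)=0,\qquad\norm{x(t)}\le1+\eta,\qquad
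  \|x(t)-x_{\sigma(t)}\|\le(1+\eta)\eta .
\end{equation}

\medskip
\noindent\textbf{Step 3: The data.}
We construct a norm continuous mapping $y\colon K\to\domain(\Ad)$ with
\begin{equation}\label{eq:data}
  \Ad y(t)=x(t),\qquad t\in K .
\end{equation}
If the range is not closed, we take $y(t):=Ax(t)$ and keep the norm
of~$Y$.

Let the range be closed, so that $\dim Y/M\ge2$. Take an admissible
Radon-Riesz norm $|\cdot|_Y$ which is $\eta$-close to the given one,
and let $q_Y$ be the corresponding distance to $M$. Choose $b_0$ and
$b_1$, linearly independent modulo $M$, with $|b_0|_Y=q_Y(b_0)=1$.
With a continuous injection $\chi\colon K\to[0,1]$ and $L>0$ put
\[
  y(t):=Lb_0+\chi(t)b_1,\qquad
  \Gamma_Y:=\Big\{\pm\frac{y(t)-Ax(t)}{q_Y(y(t))}:t\in K\Big\}.
\]
On $\Gamma_Y$ we have $q_Y=1$, and also $|\cdot|_Y\le1+\eta$ if $L$ is
large. The coset of $\pm y(t)/q_Y(y(t))$ is a continuous injective
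function of $(\pm,t)$, and the parameter space is compact. So norm
convergence of the cosets implies convergence of the parameters. Since
$Ax(t)$ is weakly continuous, $\Gamma_Y$ satisfies~(W).

We give $Y$ the norm from Lemma~\ref{lem:renorm}, with $U=M$ and
$p=|\cdot|_Y$. Then $\pi_M(y(t)-Ax(t))=0$, that is,
$\pi_My(t)=Ax(t)$. Together with~\eqref{eq:xt} this
gives~\eqref{eq:data}.

\medskip
\noindent\textbf{Step 4: The category argument.}
Let $c>\E(\Ad)$. If the range is not closed, then the data $y(t)$ are
attainable, and we only assume that $c>\E_0(\Ad)$. There are mappings
$R_k$ with $\limsup_k\err(R_k,y(t))\le c\norm{x(t)}$ for all $t\in K$.
Put $c_1:=(1+\eta)(c+2\eta)$. We call $t$ \emph{$k$-good} if
\[
  \|R_ky(t')-x_{\sigma(t)}\|\le c_1
\]
for all $t'$ in some neighborhood of $t$ in $K$. By~\eqref{eq:xt} and
the continuity of $y(\cdot)$, every $t$ is $k$-good for all large~$k$.

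For a node $\tau$ let $K_\tau$ be the compact set of all $t$ which
begin with $\tau$, and let $G_\tau:=\{t:\sigma(t)=\tau\}$. The set
$G_\tau$ is residual in $K_\tau$. For a branch both consist of one
point. For other nodes this holds because $\Sigma$ is countable and
$2^{\mathbb N}$ has no isolated points.

We construct a branch $\sigma$, integers $k_j$, and sets
$W_0\supset\dots\supset W_m$ such that
\begin{itemize}
\item $W_j$ is non-empty and relatively open in $K_{\sigma|j}$, and
\item the points of $W_j\cap G_{\sigma|j}$ which are $k$-good for all
  $k\ge k_j$ are dense in $W_j$.
\end{itemize}
Start with $V_0:=K$. Suppose that $\sigma|j$ and a non-empty relatively
open set $V_j\subset K_{\sigma|j}$ are given. The set
$V_j\cap G_{\sigma|j}$ is the union over $l$ of its subsets of points
that are $k$-good for all $k\ge l$. By Baire's theorem one of these
subsets is dense in some non-empty relatively open $W_j\subset V_j$,
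and we let $k_j$ be its index. If $j<m$, then $W_j$ contains a point
whose entry $t_{j+1}$ is finite, because $\Sigma$ is dense in
$2^{\mathbb N}$. We take this as the next entry of $\sigma$, and put
$V_{j+1}:=W_j\cap K_{\sigma|(j+1)}$.

Now fix $k:=\max_jk_j$, and let $O_{m+1}:=K$. For $j=m,\dots,0$ we
choose sets $O_j\subset O_{j+1}$, open in $K$, which meet $W_j$ and
satisfy
\[
  \|R_ky(t)-x_{\sigma|j}\|\le c_1,\qquad t\in O_j .
\]
This is possible because $O_{j+1}$ meets $W_j$; for $j<m$ it even meets
$W_{j+1}\subset W_j$. So $O_{j+1}$ contains a $k$-good point of
$W_j\cap G_{\sigma|j}$, and a small neighborhood of that point serves
as $O_j$.

For $t\in O_0$ the single element $R_ky(t)$ is within distance $c_1$ of
all of $x_{\sigma|0},\dots,x_{\sigma|m}$. By~\eqref{eq:close} and the
definition of the radius, $\frac{1-\eta}{1+\eta}\rho\le c_1$. This means
that
\[
  c\ge\frac{1-\eta}{(1+\eta)^2}\,\rho-2\eta .
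\]
The same bound therefore holds for $\E(\Ad)$, and for $\E_0(\Ad)$ if
the range is not closed. For sufficiently small $\eta$ all assertions
of the proposition follow. \qed

\end{document}
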